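# Optimal Estimation of a Riemannian Metric up to Isometry from Noisy Intrinsic Distance

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Overview and Limitations
2. Definitions
3. Inversion along Geodesics
4. Model and Estimator
5. Asymptotics of the Estimated Metric
6. Lower Bounds

## 1 Overview and Limitations

The components of a Riemannian metric in a chart describe both a geometry and a labelling of its points. We show that noisy distances determine the geometry strictly faster than they determine the components, and we find the optimal rate.

Qiu and Dai (2023) observe $N$ noisy squared distances between independent random pairs in a $d$-dimensional chart. At a fixed point, their local regression with bandwidth $h$ has bias $O_p(h^2)$ and variance $O_p(N^{-1}h^{-4-2d})$ (their Propositions 4.1 and S6.2). The resulting error is $N^{-1/(d+4)}$, which is $N^{-1/6}$ on a surface. Their smoothness assumption amounts to a $C^3$ metric.

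For $C^\beta$ metrics with $\beta\ge3$, we obtain the following uniform errors, where $\delta=(\log N)/N$.

| Target | Error | $d=2,\ \beta=3$ |
|---|---|---|
| Metric up to isometry (Lipschitz error) | $\delta^{\beta/(2\beta+d+1)}$ | $\delta^{1/3}$ |
| Curvature tensor, in the given chart | $\delta^{(\beta-2)/(2\beta+d+1)}$ | $\delta^{1/9}$ |
| Components, chart known to be conformal | $\delta^{\beta/(2\beta+d+1)}$ | $\delta^{1/3}$ |
| Components, arbitrary chart | $\delta^{\beta/(2\beta+d+2)}$ | $\delta^{3/10}$ |

Proposition 5.2 gives the upper bounds. Proposition 6.1 shows that all four are minimax, including the logarithm. The lower bound in the last row already holds among flat metrics, so that slower rate is caused by the coordinates alone. The results cover continuous, binary and triplet-comparison responses. The estimate is always a positive definite metric, and its Christoffel symbols and curvature are computed from it.

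**Earlier work.** Fefferman et al. (2020) reconstruct a manifold to Lipschitz distance $\varepsilon$ from noisy distances among roughly $\varepsilon^{-3d}$ points. Fefferman et al. (2025) and Huang et al. (2026) denoise the distances between sample points. These works do not observe coordinates, so their rates concern a different experiment. Tarikere and Zhou (2023) estimate a conformal factor from boundary distances, with $L^2$ rates approaching $N^{-1/4}$ for smooth factors. Minimax rates for the linear Radon transform are classical (Korostelev and Tsybakov, 1991).

Several ingredients come from tensor tomography. The ray transform as the linearization of distance, the solenoidal–potential splitting and Euclidean inversion are in Sharafutdinov (1994). Fixing a gauge before linearizing is standard in boundary rigidity (Croke et al., 2000; Stefanov and Uhlmann, 2004). The loss of half a derivative for solenoidal tensors appears in Paternain and Salo (2020), and their relation to first integrals of the geodesic flow in Paternain and Zhou (2015). Our iteration is a Newton scheme with increasing resolution, in the spirit of Nash and Moser. The main new tools are explicit local weights for $C^3$ metrics (Proposition 3.1) and a linearization bound that ignores the larger coordinate error (Proposition 3.3).

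**Limitations.** The table assumes that the design density is known or satisfies the smoothness condition (4.2). For pairs, a $C^2$ density suffices in every dimension, and the $C^1$ density of Qiu and Dai suffices for $d\le5$. With exactly their smoothness assumptions and $d\ge6$, our rate is still faster than theirs, but we do not prove it optimal. We assume a known link and known smoothness bounds, and we estimate only in the interior of the chart. The estimator searches over a finite net of metrics, and no claim of computational efficiency is made. We do not treat $\beta<3$.

## 2 Definitions

Fix $d\ge2$, $\beta\ge3$ and $L\ge2$. Write $B(p,R)$ for an open Euclidean ball and $B_R=B(0,R)$. Repeated indices are summed. The space $C^s$ is the Hölder space, with continuous derivatives of order $s$ when $s$ is an integer. The norm of a tensor field is the largest norm of a component.

Constants in $\lesssim$ and $O(\cdot)$ depend only on $d,\beta,L$, on fixed test functions, and on the model parameters $\alpha,\mu$ of Section 4. They never depend on the tuning constants $r_0,A$ of that section.

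Let $\mathcal G$ be the set of symmetric matrix fields $g$ on $B_4$ with $g\succeq L^{-1}I$ and $\|g\|_{C^\beta(B_4)}\le L$. Let $\mathcal G^c\subset\mathcal G$ consist of the *conformal* metrics, that is, scalar functions times $I$. We write $dist_g$ for distance, $\Gamma$ for Christoffel symbols, and $Rm(g)$ for the components of the covariant Riemann tensor.

The *Lipschitz error* $d_{\rm Lip}(\hat G,G)$ is the infimum of $t\ge0$ such that
$$e^{-t}\phi^*G\preceq\hat G\preceq e^{t}\phi^*G\quad\text{on }B_1$$
for some $C^1$ embedding $\phi:B_1\to B_4$ whose image contains $B_{1/2}$. The condition on the image only prevents $\phi$ from avoiding the region of interest.

A *test tensor* is a symmetric matrix field $T\in C_c^\infty(B_1)$. It acts at location $p$ and scale $\ell$ by
$$\langle T_{p,\ell},f\rangle=\int T^{ij}_{p,\ell}(x)f_{ij}(x)\,dx,\qquad T_{p,\ell}(x)=\ell^{-d}T\big((x-p)/\ell\big).$$
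It is *solenoidal* if $\partial_iT^{ij}=0$. Equivalently, it annihilates every field $(Dv)_{ij}=\partial_iv_j+\partial_jv_i$. Put $\iota(T)=1$ if $T$ is solenoidal and $\iota(T)=2$ otherwise.

### 2.1 Short Geodesics

For $g\in\mathcal G$ and $p\in B_3$, the Christoffel symbols of the rescaled metric $x\mapsto g(p+rx)$ are $O(r)$ in $C^2$. Smooth dependence for ODEs and the inverse function theorem give a constant $r_*\le1/(50L)$ with the following property.

For $r\le r_*$, any $x,y\in B_7$ are joined in the rescaled metric by a unique minimizing geodesic $\gamma_{xy}:[0,1]\to B_8$. Moreover,
$$\big(\gamma_{xy}(t),\dot\gamma_{xy}(t)\big)=\big(x+t(y-x),\,y-x\big)+O(r)\tag{2.1}$$
in $C^2$ as a function of $(x,y)$, uniformly in $t$. We decrease $r_*$ when needed.

Taking $r=r_*$ and returning to the original coordinates, we see that $\gamma_{xy}$, $\dot\gamma_{xy}$ and $dist_g^2$ have bounded derivatives up to order two in $x,y\in B(p,7r_*)$. Also
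$$dist_g(x,y)^2=g_x(y-x,y-x)+O(|y-x|^3).\tag{2.2}$$
These short distances are unchanged if $B_4$ is a chart of a larger manifold. The *ray transform* of a symmetric field $f$ is
$$\mathcal I_gf(x,y)=\int_0^1f_{\gamma_{xy}(t)}\big(\dot\gamma_{xy}(t),\dot\gamma_{xy}(t)\big)\,dt .$$

### 2.2 A Multiscale Measure of Error

Choose a radial $K\in C_c^\infty(B_1)$ with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil+4$. Write $K_\ell=\ell^{-d}K(\cdot/\ell)$, and likewise for other kernels.

By Newton's theorem, a radial function in $C_c^\infty(B_1)$ with integral zero is the Laplacian of a radial function in $C_c^\infty(B_1)$. The moment conditions let us apply this twice. We obtain $K_{1/2}-K=\Delta^2Z$, where $Z\in C_c^\infty(B_1)$ has vanishing moments of orders $0,\dots,\lceil\beta\rceil$. Define
$$(\mathcal Sf)_{ij}=(\delta_{ik}\Delta-\partial_i\partial_k)(\delta_{jl}\Delta-\partial_j\partial_l)f_{kl},\qquad(\mathcal Vf)_j=\Delta\partial_kf_{kj}-\tfrac12\partial_j\partial_k\partial_lf_{kl}.$$
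Expansion gives $\Delta^2=\mathcal S+D\mathcal V$ and $\mathcal SD=0$. With $S_\ell f=\ell^4\mathcal S(Z_\ell*f)$ and $V_\ell f=\ell^4\mathcal V(Z_\ell*f)$, it follows that
$$(K_{\ell/2}-K_\ell)*f=S_\ell f+DV_\ell f.\tag{2.3}$$

For $k=0,1,2$, every component of
$$\ell^k\nabla^kS_\ell f(p),\qquad\ell^{k-1}\nabla^kV_\ell f(p),\qquad\ell^k\nabla^k(K_\ell*f)(p)$$
equals $\langle T_{p,\ell},f\rangle$ for a fixed test tensor $T$. Let $\mathcal T$ be this finite collection. Those arising from $S_\ell$ are solenoidal, since $\mathcal SD=0$.

For $0<h<1$, set $\bar h=h^{(2\beta+d+1)/(2\beta+d+2)}\ge h$. Put $h_T=h$ if $T$ is solenoidal and $h_T=\bar h$ otherwise, so that
$$h_T^{\,2\beta+d+\iota(T)}=h^{2\beta+d+1}.\tag{2.4}$$
Let $\ell_*=(\log N)^{-3}$ and $\Lambda=\{2^{-i}\ell_*:i\ge0\}$. The *multiscale error* of $f$ on a ball $\Omega\subset B_2$ is
$$\|f\|_{h,\Omega}=\sup\left\{\frac{\ell\,|\langle T_{p,\ell},f\rangle|}{h_T^{\beta+1}}:\ T\in\mathcal T,\ p\in\Omega,\ \ell\in\Lambda,\ \ell\ge h_T\right\}.\tag{2.5}$$

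## 3 Inversion along Geodesics

The first result expresses a local average of a tensor exactly as an average of its ray transform. Solenoidal averages need a smaller weight in $L^2$, which is the source of the faster rate.

**Proposition 3.1** (inversion weights)**.** Let $T$ be a test tensor, $g\in\mathcal G$, $p\in B_2$ and $0<\ell\le r\le r_*$. There is a continuous $\psi$, supported in $B(p,6r)^2$, such that $\int\psi(x,y)\,dy=0$ for every $x$, and
$$\iint\psi\;\mathcal I_gf\,dx\,dy=\langle T_{p,\ell},f\rangle$$
for every symmetric $C^1$ field $f$. It satisfies
$$\|\psi\|_{L^1}\lesssim(r\ell)^{-1},\qquad\|\psi\|_{L^2}^2\lesssim r^{-d-3}\ell^{-d-\iota(T)}.$$

The second result converts the multiscale error into geometric errors. Here $\mathcal L_u$ denotes the Lie derivative.

**Proposition 3.2** (change of coordinates)**.** Fix $c_0>0$, let $N$ be large, and let $N^{-1}\le h\le N^{-c_0}$. Let $g,G\in\mathcal G$, and suppose $f=G-g$ satisfies $\|f\|_{h,\Omega}\le1$. Then the following hold on $\Omega$, with $k=0,1$.

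1. $\|f\|_{C^k}\lesssim\bar h^{\beta-k}$. If $g,G\in\mathcal G^c$, then $\|f\|_{C^k}\lesssim h^{\beta-k}$.
2. $\|Rm(G)-Rm(g)\|_{C^0}\lesssim h^{\beta-2}$.
3. There is a $C^2$ embedding $\phi=\mathrm{id}-u$, with $|u|\lesssim h^{\beta+1/2}$ and $|\nabla u|\lesssim h^{\beta-1/2}$, such that $q=\phi^*G-g$ satisfies
$$\|q\|_{C^k}\lesssim h^{\beta-k},\qquad|f-q-\mathcal L_ug|\lesssim h^{2\beta-1}.\tag{3.1}$$

A direct linearization of distance has a remainder of order $\|f\|_{C^1}^2$, which involves $\bar h$ and is too large when $\beta=3$. The third result replaces $\bar h$ by $h$.

**Proposition 3.3** (linearization)**.** In the setting of Proposition 3.2, suppose $h^{1/2}\le r\le r_*$ and $B(p,9r)\subset\Omega$. Then on $B(p,6r)^2$,
$$|dist_G^2-dist_g^2|\lesssim h^\beta,\qquad|dist_G^2-dist_g^2-\mathcal I_gf|\lesssim r^2h^{2\beta-2}.$$

### 3.1 Proofs

*Proof of Proposition 3.1.* We work with the rescaled metric and the tensor $T_s:=T_{0,s}$, where $s=\ell/r\le1$. It suffices to construct a weight $\psi_0$ there with
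$$\|\psi_0\|_{L^1}\lesssim s^{-1},\qquad\|\psi_0\|_{L^2}^2\lesssim s^{-d-\iota(T)}.\tag{3.2}$$
Indeed, the ray transform scales by $r^2$, so $\psi(p+rx,p+ry)=r^{-2-2d}\psi_0(x,y)$ then has the stated properties.

*Step 1: a transport identity.* Let $\xi(x,y)=\dot\gamma_{xy}(0)$. Let $\mathcal X=\xi\cdot\nabla_x$, with $y$ held fixed. For $\gamma=\gamma_{xy}$,
$$\xi(\gamma(t),y)=(1-t)\dot\gamma(t),\qquad\mathcal I_gf(\gamma(t),y)=(1-t)\int_t^1f(\dot\gamma,\dot\gamma).$$
Differentiation at $t=0$ gives
$$\mathcal X\xi=-\xi-\Gamma_x(\xi,\xi),\qquad\mathcal X\mathcal I_gf=-\mathcal I_gf-f_x(\xi,\xi).\tag{3.3}$$
For $w\in C_c^1(B_6\times B_6)$, put $\psi_0=\operatorname{div}_x(w\xi)-w$. Integration by parts yields
$$\iint\psi_0\,\mathcal I_gf=\iint w\,f_x(\xi,\xi).\tag{3.4}$$

*Step 2: straightening the geodesics through the origin.* The $C^2$ field $\rho(x)=-\xi(x,0)$ has $\rho(0)=0$ and $\nabla\rho(0)=I$. Define $M(x)=\int_0^1\nabla\rho(tx)\,dt$. Then $M=I+O(r)$ in $C^1$, $M(0)=I$, and $M(x)x=\rho(x)$. Put
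$$\omega=M(x)^{-1}\xi,\qquad\theta=\omega/|\omega|,\qquad b=P_\theta x,\qquad P_\theta=I-\theta\theta^T.$$
For $x\in B_2$, (2.1) shows that $y\mapsto\omega$ is a diffeomorphism from $B_5$ onto a set containing $\{|\omega|\le2\}$. We claim that for $x\in B_2$ and $1\le|\omega|\le2$,
$$|\mathcal X\omega|\lesssim1,\qquad|\mathcal Xb|\lesssim|b|.\tag{3.5}$$

Fix $x$. By (3.3), $\mathcal X\omega$ is a polynomial of degree two in $\omega$ with bounded coefficients, which gives the first bound. Since $|M(x)-I|\lesssim|x|$, the expression
$$\mathcal Xb=P_\theta(M(x)-I)\omega+(\mathcal XP_\theta)x$$
is a smooth function of $\omega$ with gradient $O(|x|)$. It vanishes identically if $x=0$.

Suppose $x\ne0$ and $\omega$ is parallel to $x$. Then the fields $\xi(\cdot,y)$ and $\xi(\cdot,0)$ are nonzero and parallel at $x$. By (3.3), their integral curves are reparametrized geodesics, so near $x$ they share the integral curve through $x$. On that curve $b=0$, and hence $\mathcal Xb=0$.

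A general $\omega$ lies within angle $O(|b|/|x|)$ of $x$ or $-x$. The gradient bound now proves (3.5).

*Step 3: general test tensors.* Choose $m\in C_c^\infty((1,2))$ with
$$\int m(t)t^{d-1}dt=\int m(t)t^d\,dt=0,\qquad\int m(t)t^{d+1}dt=1.$$
For $F\in C_c^1(B_2\times S^{d-1})$, take $w=|\det\partial_y\omega|\,m(|\omega|)F(x,\theta)$. Changing variables from $y$ to $\omega$ gives $\int w\,dy=0$ and $\int w\xi\,dy=0$. Hence $\int\psi_0\,dy=0$. The same change of variables gives
$$\int w\,\xi\xi^Tdy=M\left(\int_{S^{d-1}}F\,\theta\theta^Td\theta\right)M^T.$$
By (3.4), it remains to choose $F$ so that
$$\int_{S^{d-1}}F\,\theta\theta^Td\theta=\widetilde T:=M^{-1}T_sM^{-T}.\tag{3.6}$$
For any such choice, $|\psi_0|\lesssim|F|+|\mathcal XF|$, and $\psi_0$ vanishes unless $x\in B_2$ and $1\le|\omega|\le2$.

Let $\theta$ be uniform on the unit sphere of an $n$-dimensional subspace, and let $H$ be symmetric with range in that subspace. The second and fourth moments of $\theta$ give
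$$\mathbb E\big[\{(n+2)\theta^TH\theta-\operatorname{tr}H\}\theta\theta^T\big]=2H/n.\tag{3.7}$$
Taking $n=d$, we get a polynomial $Q[H](\theta)$, linear in $H$, with $\int Q[H]\theta\theta^Td\theta=H$. The choice $F=Q[\widetilde T(x)](\theta)$ solves (3.6) and gives $|\psi_0|\lesssim s^{-d-1}1_{\{|x|\le s\}}$. This proves (3.2) with $\iota=2$.

*Step 4: solenoidal test tensors.* Now the Fourier transform satisfies $\widehat T(\nu)\nu=0$. Define
$$\Phi(z,\theta)=c_d\int_{\theta^\perp}e^{iz\cdot\nu}|\nu|\,\big\{(d+1)\theta^T\widehat T(\nu)\theta-\operatorname{tr}\widehat T(\nu)\big\}\,d\nu .$$
This function is real and depends on $z$ only through $P_\theta z$. Use the identity
$$\int_{S^{d-1}}\int_{\theta^\perp}(\cdots)\,|\nu|\,d\nu\,d\theta=\int_{\mathbb R^d}\int_{S^{d-1}\cap\nu^\perp}(\cdots)\,d\theta\,d\nu,$$
then (3.7) on $\nu^\perp$, and then Fourier inversion. For a suitable constant $c_d$, this gives
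$$\int_{S^{d-1}}\Phi(z,\theta)\theta\theta^Td\theta=T(z).\tag{3.8}$$

Cover the sphere by finitely many patches, each with a smooth family of isometries $O_\theta:\mathbb R^{d-1}\to\theta^\perp$. Write $\Phi(z,\theta)=\Phi_0(O_\theta^Tz,\theta)$. By the Fourier slice theorem, $\Phi_0(\cdot,\theta)$ is a constant multiple of $(-\Delta_\zeta)^{1/2}$ applied to
$$\zeta\mapsto\int_{\mathbb R}\{(d+1)\theta^TT\theta-\operatorname{tr}T\}(O_\theta\zeta+t\theta)\,dt.$$
The latter function is smooth in $(\zeta,\theta)$ and supported in $|\zeta|\le1$. Off the diagonal, the kernel of $(-\Delta)^{1/2}$ on $\mathbb R^{d-1}$ is a multiple of $|\zeta-\zeta'|^{-d}$. Therefore $\Phi_0$ is smooth and
$$|\Phi_0|+|\nabla_\theta\Phi_0|+|\zeta||\nabla_\zeta\Phi_0|\lesssim(1+|\zeta|)^{-d}.\tag{3.9}$$

Let $\chi\in C_c^\infty(B_2)$ equal one on $B_1$, and take
$$F=\chi(x)\,s^{-d}\Phi(b/s,\theta)+Q[\widetilde T(x)-T_s(x)](\theta).$$
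By (3.8), this solves (3.6). In the first term, $\zeta=O_\theta^Tb/s$ satisfies $|\mathcal X\zeta|\lesssim|\zeta|$ by (3.5), so (3.9) controls its derivative. The second term is supported in $|x|\le s$, where $|b|\le s$. Its $C^1$ norm is $O(s^{-d})$, because $|M(x)-I|\lesssim|x|$. Consequently
$$|\psi_0|\lesssim s^{-d}(1+|b|/s)^{-d}.$$
For each $\theta$, we have $\int_{B_2}(1+|P_\theta x|/s)^{-d}dx\lesssim s^{d-1}$. Integrating in the variables $(x,\omega)$ proves (3.2) with $\iota=1$. □

*Proof of Proposition 3.2.* Since $(\beta+1)/(2\beta+d+2)<1/2$ and $h\le N^{-c_0}$, for large $N$ we have
$$\bar h^{\,t}(\log N)^9\le h^{t-1/2},\qquad0\le t\le\beta+1.\tag{3.10}$$
Vanishing moments, Taylor's theorem and (2.5) give, for $\ell\in\Lambda$ and $k\le2$,
$$|\nabla^kS_\ell f|\lesssim\ell^{-k}\min(\ell^\beta,h^{\beta+1}/\ell),\qquad|\nabla^kV_\ell f|\lesssim\ell^{1-k}\min(\ell^\beta,\bar h^{\beta+1}/\ell).$$
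Also $\|K_{\ell_*}*f\|_{C^2}\lesssim\ell_*^{-3}\bar h^{\beta+1}\le h^\beta$. Summing (2.3) therefore gives $f=a+Dv$, where
$$a=K_{\ell_*}*f+\sum_{\ell\in\Lambda}S_\ell f,\qquad v=\sum_{\ell\in\Lambda}V_\ell f.$$
Both series converge in $C^2$, and
$$\|a\|_{C^k}\lesssim h^{\beta-k}\ (k\le2),\qquad|v|\lesssim\bar h^{\beta+1}\log N,\qquad|\nabla^kv|\lesssim\bar h^{\beta+1-k}\ (k=1,2).\tag{3.11}$$

This proves the first claim in part 1. If $f=\lambda I$, then $\operatorname{tr}\mathcal Sf=(d-1)\Delta^2\lambda$. Hence $\lambda=K_{\ell_*}*\lambda+(d-1)^{-1}\sum_\ell\operatorname{tr}S_\ell f$, which gives the second claim.

For part 2, the coordinate formula for curvature has the form
$$Rm(g)=\mathcal Wg+\text{terms of type }g^{-1}\partial g\,\partial g.$$
Up to the sign convention,
$$(\mathcal Wg)_{ijkl}=\tfrac12(\partial_j\partial_kg_{il}+\partial_i\partial_lg_{jk}-\partial_i\partial_kg_{jl}-\partial_j\partial_lg_{ik}).$$
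Since $\mathcal WDv=0$ in distributions, $\mathcal Wf=\mathcal Wa$. By (3.10) and (3.11),
$$|Rm(G)-Rm(g)|\lesssim\|a\|_{C^2}+\|f\|_{C^1}\lesssim h^{\beta-2}.$$

For part 3, put $u=G^{-1}v$. Equations (3.10) and (3.11) give the stated bounds on $u$ and $\nabla u$, as well as $|\nabla^2u|\lesssim1$. The ball $\Omega$ is convex and $\nabla u$ is small, so $\phi=\mathrm{id}-u$ is an embedding. Expand
$$\phi^*G=(I-\nabla u)^T(G\circ\phi)(I-\nabla u).$$
The difference $G\circ\phi-G$ is $O(|u|)$, and its gradient is $O(|u|+|\nabla u|)$. The same holds for $G\nabla u+(\nabla u)^TG-Dv$, which is linear in $u$ with coefficients $\partial G$. Thus $\phi^*G=G-Dv+R$, where
$$|R|\lesssim|u|+|\nabla u|^2,\qquad|\nabla R|\lesssim|u|+|\nabla u|.$$
It follows that $q=a+R$ satisfies the first bound in (3.1).

Taylor's theorem also gives $\phi^*G=G-\mathcal L_uG+O(|u|^2+|\nabla u|^2)$. Hence $f-q-\mathcal L_ug=\mathcal L_uf+O(h^{2\beta-1})$. Finally, part 1 and (3.10) give
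$$|\mathcal L_uf|\lesssim|u||\nabla f|+|\nabla u||f|\lesssim h^{2\beta-1}.\qquad\square$$

*Proof of Proposition 3.3.* Use $\phi,u,q$ from Proposition 3.2. For large $N$, $u$ is a contraction with $|u|\le r/2$. So $\phi^{-1}$ is defined on $B(p,7r)$ and moves points by at most $r/2$.

Let $x'=\phi^{-1}(x)$ and $y'=\phi^{-1}(y)$. Let $c$ be the preimage under $\phi$ of the $G$-geodesic from $x$ to $y$. Let $\gamma$ be the $g$-geodesic from $x'$ to $y'$. Both curves lie in $B(p,8r)$ and have speed $O(r)$. Writing $\mathcal E_g(c)=\int_0^1g(\dot c,\dot c)$, we have
$$\mathcal E_{g+q}(c)=dist_G(x,y)^2\le\mathcal E_{g+q}(\gamma)=dist_g(x',y')^2+\mathcal I_gq(x',y').$$

Put $z=c-\gamma$, which vanishes at both endpoints. The function $t\mapsto\mathcal E_g(\gamma+tz)$ has zero derivative at $0$. By Poincaré's inequality, its second derivative on $[0,1]$ is at least $(2/L-Cr)\|\dot z\|_{L^2}^2\ge\|\dot z\|_{L^2}^2/L$. Also
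$$|\mathcal E_q(c)-\mathcal E_q(\gamma)|\lesssim r\|q\|_{C^1}\|\dot z\|_{L^2}.$$
Therefore
$$0\ge\mathcal E_{g+q}(c)-\mathcal E_{g+q}(\gamma)\ge\frac{\|\dot z\|_{L^2}^2}{2L}-Crh^{\beta-1}\|\dot z\|_{L^2}\ge-C'r^2h^{2\beta-2}.$$

It remains to move the endpoints back. We have $x'=x+u(x)+O(h^{2\beta})$, and likewise for $y'$. The first variation of $dist_g^2$ in the direction $(u(x),u(y))$ is $2g(u,\dot\gamma_{xy})|_0^1=\mathcal I_g(\mathcal L_ug)(x,y)$. The derivative bounds of Subsection 2.1 then give
$$\begin{aligned}dist_g(x',y')^2&=dist_g(x,y)^2+\mathcal I_g(\mathcal L_ug)(x,y)+O(h^{2\beta}),\\\mathcal I_gq(x',y')&=\mathcal I_gq(x,y)+O(h^{2\beta-1/2}).\end{aligned}$$
The second assertion follows from (3.1) and $h\le r^2$. The first follows because $dist_g(x',y')^2-dist_g(x,y)^2=O(\|u\|_{C^0})$ and $\mathcal I_gq=O(h^\beta)$. □

## 4 Model and Estimator

Let $G$ be the metric of a manifold in a chart $B_4$. We observe $N$ independent copies of $(X,Y)$, where $X=(X_0,\dots,X_{\kappa-1})$ is a pair ($\kappa=2$) or a triplet ($\kappa=3$). The predictor is
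$$\eta_g(X)=\begin{cases}dist_g(X_0,X_1)^2,&\kappa=2,\\dist_g(X_0,X_1)^2-dist_g(X_0,X_2)^2,&\kappa=3.\end{cases}$$
Let $\mathcal D(R,t)=\{\mathbf x:|x_0|<R,\ \max_i|x_i-x_0|<t\}$. We make four assumptions.

(B1) On $\mathcal D(3,1/L)$, $X$ has a density $\pi\ge1/L$. Either $\pi$ is known, or $\|\pi\|_{C^\alpha}\le L$ there for some $\alpha>0$.

(B2) $G\in\mathcal G$.

(B3) $\mathbb E(Y|X)=\mu(\eta_G(X))$ for a known $\mu\in C^2(\mathbb R)$ with $\mu'>0$.

(B4) $\operatorname{var}(Y|X)\le L$.

Only nearby points need to be compared. The identity $\mu$ gives additive noise, while a logistic $\mu$ gives binary similarities or comparisons. Set
$$h_N=\Big(\frac{\log N}{N}\Big)^{\vartheta},\qquad\vartheta=\min\Big\{\frac1{2\beta+d+1},\ \frac{\alpha}{2\alpha+\kappa d}\Big\},\tag{4.1}$$
omitting the second entry if $\pi$ is known. Thus $\vartheta=1/(2\beta+d+1)$ if $\pi$ is known or
$$\alpha\ge\frac{\kappa d}{2\beta+d-1}.\tag{4.2}$$

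**Averages.** We estimate expectations by the median of means (see Lugosi and Mendelson, 2019). Split $n$ i.i.d. variables of variance $\sigma^2$ into $\lceil8(\kappa d+2)\log N\rceil\le n$ equal blocks, discarding any remainder, and take the median of the block means. By Chebyshev's and Hoeffding's inequalities,
$$\text{the error is }O\big(\sigma\sqrt{(\log N)/n}\big)\text{ with probability at least }1-N^{-\kappa d-2}.\tag{4.3}$$

**Schedule.** Fix $0<c_1<\min\{\vartheta,1/(\kappa d+2)\}$ and put $c_0=c_1/(3\beta+6)$. For constants $r_0\le r_*$ and $A\ge1$, chosen in the proof of Proposition 5.2, define
$$h_j=2^jAh_N,\qquad r_j=\frac{r_0}{(j+1)^2},\qquad n_j=\Big\lfloor\frac N{4(j+1)^2}\Big\rfloor,\qquad\Omega_j=B_{2-1/(j+2)}.$$
Let $J$ be the largest index with $h_J\le N^{-c_0}$. Then $J=O(\log N)$. For large $N$ and $j<J$,
$$\max(\ell_*,h_{j+1}^{1/2})\le r_j,\qquad B(p,9r_j)\subset\Omega_{j+1}\ \text{ for }p\in\Omega_j.\tag{4.4}$$

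Take disjoint subsamples, two of size $\lfloor N/4\rfloor$ and one of size $n_j$ for each $j<J$. Let $\mathcal G_N\subset\mathcal G$ be a finite $1/N$-net in $C^0(B_4)$, which exists by Arzelà–Ascoli. If $G$ is known to be conformal, use a net of $\mathcal G^c$ instead. Nets of Euclidean sets below have minimal cardinality.

**Density.** If $\pi$ is known, set $\hat\pi=\pi$. Otherwise compute a kernel density estimate from the first subsample. Use a smooth compactly supported kernel of order $\lceil\alpha\rceil$ and bandwidth $((\log N)/N)^{1/(2\alpha+\kappa d)}$. Let $\hat\pi$ be the maximum of this estimate and $1/L$. Taylor's theorem and Bernstein's inequality on a grid give the standard bound (cf. Giné and Nickl, 2016, Section 5.1)
$$\sup_{\mathcal D(5/2,\,1/(2L))}|\hat\pi-\pi|\lesssim\Big(\frac{\log N}N\Big)^{\alpha/(2\alpha+\kappa d)}\le h_N\tag{4.5}$$
with probability at least $1-N^{-2}$.

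**Initial metric.** Let $\varrho=N^{-c_1}$. For $\mathbf x$ in a $1/N$-net of $\mathcal D(2,r_*)$, let $\hat m(\mathbf x)$ be the median of means, on the second subsample, of
$$\frac{Y\,1\{X\in B(\mathbf x,\varrho)\}}{\hat\pi(X)\operatorname{vol}B(\mathbf x,\varrho)}.$$
Choose $g_J\in\mathcal G_N$ to minimize $\max_{\mathbf x}|\hat m(\mathbf x)-\mu(\eta_g(\mathbf x))|$.

**Refinement.** Given $g,r,T,p,\ell$, take $\psi$ from Proposition 3.1. For pairs set $\Psi=\psi$. For triplets set $\Psi(x,y,z)=\psi(x,y)1_{B(p,r)}(z)/\operatorname{vol}B_r$. Define
$$W=\langle T_{p,\ell},g\rangle+\frac{\Psi(X)}{\hat\pi(X)}\cdot\frac{Y-\mu(\eta_g(X))}{\mu'(\eta_g(X))},\tag{4.6}$$
where the second term is zero off the support of $\Psi$.

For $j=J-1,\dots,0$, proceed as follows. Let $T$ range over $\mathcal T$, $p$ over a $1/N$-net of $\Omega_j$, and $\ell$ over the members of $\Lambda$ with $\ell\ge(h_j)_T$. Let $\hat t(T,p,\ell)$ be the median of means of $W$ on the subsample of size $n_j$, with $g=g_{j+1}$ and $r=r_j$. Choose $g_j\in\mathcal G_N$ to minimize
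$$\mathcal Q_j(g)=\max_{T,p,\ell}\frac{\ell\,|\hat t(T,p,\ell)-\langle T_{p,\ell},g\rangle|}{(h_j)_T^{\beta+1}}.$$
The estimator is $\hat G=g_0$.

## 5 Asymptotics of the Estimated Metric

We first bound the bias and variance of one refinement.

**Proposition 5.1** (bias and variance)**.** Assume (B1)–(B4). Let $g,h,r,p$ satisfy the conditions of Proposition 3.3, and let $T\in\mathcal T$ and $\ell\le r$. Hold $g$ and $\hat\pi$ fixed, with $\hat\pi$ satisfying (4.5). Then
$$|\mathbb EW-\langle T_{p,\ell},G\rangle|\lesssim\frac1\ell\Big(rh^{2\beta-2}+\frac{h_Nh^\beta}r\Big),\qquad\operatorname{var}W\lesssim r^{-2d-3}\ell^{-d-\iota(T)}.$$

*Proof.* Let $U=\{\mu(\eta_G)-\mu(\eta_g)\}/\mu'(\eta_g)$. On the support of $\Psi$, Proposition 3.3 gives $|U|\lesssim h^\beta$ and $U=\eta_G-\eta_g+O(h^{2\beta})$. Hence, up to $O(r^2h^{2\beta-2})$, $U$ equals $\mathcal I_gf(x,y)$ for pairs and $\mathcal I_gf(x,y)-\mathcal I_gf(x,z)$ for triplets.

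The term $\mathcal I_gf(x,z)$ integrates to zero against $\Psi$, because $\int\psi\,dy=0$. Since $\pi/\hat\pi=1+O(h_N)$, Proposition 3.1 gives in both cases
$$\int\Psi\frac\pi{\hat\pi}U=\langle T_{p,\ell},f\rangle+O\big(\|\psi\|_{L^1}(r^2h^{2\beta-2}+h_Nh^\beta)\big).$$
This is the bias bound. By (B4), the last factor in (4.6) has bounded conditional second moment. Also $\pi/\hat\pi^2\lesssim1$. Hence $\operatorname{var}W\lesssim\|\Psi\|_{L^2}^2\lesssim r^{-d}\|\psi\|_{L^2}^2$. □

**Proposition 5.2** (main result)**.** There are constants $r_0,A,C,N_0$, depending only on $d,\beta,L,\alpha,\mu$, with the following property. Under (B1)–(B4) and for $N\ge N_0$, with probability at least $1-1/N$,
$$d_{\rm Lip}(\hat G,G)\le Ch_N^\beta,\qquad\|Rm(\hat G)-Rm(G)\|_{C^0(B_1)}\le Ch_N^{\beta-2}.$$
On the same event, there is an embedding $\phi$ with $\|\phi-\mathrm{id}\|_{C^0(B_1)}\le Ch_N^{\beta+1/2}$ such that, for $k=0,1$,
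$$\|\hat G-\phi^*G\|_{C^k(B_1)}\le Ch_N^{\beta-k},\qquad\|\hat G-G\|_{C^k(B_1)}\le C\bar h_N^{\beta-k}.$$
If $G\in\mathcal G^c$ and the conformal net is used, the last bound improves to $Ch_N^{\beta-k}$.

*Proof.* There are $O(N^{\kappa d})$ medians of means in total. Each is computed on a subsample independent of the $\hat\pi$ and pilot metric that it uses. Apply (4.3) conditionally and take a union bound. Then (4.5) and all instances of (4.3) hold with probability $1-O(N^{-2})$. On this event we prove by downward induction that
$$\|G-g_j\|_{h_j,\Omega_j}\le1.\tag{5.1}$$

*Initial metric.* The variables defining $\hat m(\mathbf x)$ have mean $\mu(\eta_G(\mathbf x))+O(\varrho+h_N)$ and variance $O(\varrho^{-\kappa d})$. By the choice of $c_1$, the error of $\hat m$ is $O(\varrho)$.

On $\mathcal D(2,r_*)$, the predictor $\eta_g(\mathbf x)$ is uniformly Lipschitz in $\mathbf x$, and in $g$ for the $C^0$ norm. Minimality and $\mu'>0$ therefore give $|\eta_{g_J}-\eta_G|\lesssim\varrho$ on this set. Take $|x_1-x_0|=\varrho^{1/3}$ in an arbitrary direction, with $x_2=x_0$ for triplets. Then (2.2) gives
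$$\|G-g_J\|_{C^0(B_2)}\lesssim\varrho^{1/3}=N^{-c_0(\beta+2)}=o(h_J^{\beta+1}).$$
Test tensors centered in $\Omega_J$ with scale at most $\ell_*$ are supported in $B_2$, since $\ell_*\le1/(J+2)$. This proves (5.1) for $j=J$.

*Refinement.* Suppose (5.1) holds at $j+1$. By (4.4), Proposition 5.1 applies with $h=2h_j$ and $r=r_j$. We multiply its error bounds by $\ell/(h_j)_T^{\beta+1}$.

Since $2\beta-2\ge\beta+1$, the bias contributes $O\big(r_j+h_N/(r_jh_j)\big)$. Since $\ell\ge(h_j)_T$, equations (4.3) and (2.4) bound the stochastic contribution by a constant times
$$r_j^{-d-3/2}\sqrt{\frac{\log N}{n_j}}\;(h_j)_T^{-(2\beta+d+\iota(T))/2}\lesssim(j+1)\,r_j^{-d-3/2}\Big(\frac{h_N}{h_j}\Big)^{(2\beta+d+1)/2}.$$
Thus, with $C_1$ independent of $j$, $r_0$ and $A$,
$$\mathcal Q_j(G)\le C_1r_0+C_1r_0^{-d-2}\,\frac{(j+1)^{2d+4}}{2^jA}.$$
Choose $r_0$ small, and then $A$ large, so that this is at most $1/4$ for every $j$.

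Replacing $G$ by its nearest member of $\mathcal G_N$ changes each tested average by $O(1/N)$. So does moving $p$ to a nearest net point, because the metrics are uniformly Lipschitz. These changes are negligible, as $h_j^{\beta+1}\ge N^{-1/2}$. Hence $\mathcal Q_j(g_j)\le1/4+o(1)$, and
$$\|G-g_j\|_{h_j,\Omega_j}\le\mathcal Q_j(G)+\mathcal Q_j(g_j)+o(1)\le1,$$
where the $o(1)$ terms are uniform in $j$. This completes the induction.

Finally, apply Proposition 3.2 with $h=Ah_N$ on $\Omega_0=B_{3/2}$. The contraction principle gives $\phi(B_1)\supset B_{1/2}$. Since $\hat G\succeq I/L$, the bound on $\hat G-\phi^*G$ implies the bound on $d_{\rm Lip}$. □

Under (4.2), these are the rates in Section 1. The $C^1$ bound also shows that the Christoffel symbols of $\hat G$ have uniform error $O(\bar h_N^{\beta-1})$.

To compare with Qiu and Dai (2023), note that $G,\Gamma\in C^2$ implies $G\in C^3$, by metric compatibility. After restricting and rescaling the chart, their assumptions give (B1)–(B4) with $\beta=3$, $\alpha=1$, $\kappa=2$ and some $L$. Our exponent for the components is then $3/(d+8)$ for $d\le5$, and $3(d+7)/\{(2d+2)(d+8)\}$ for $d\ge6$. Both exceed their exponent $1/(d+4)$.

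## 6 Lower Bounds

**Proposition 6.1** (optimality)**.** Let the manifold be $B_4$, and let $X$ have a fixed, known, bounded density on $B_4^\kappa$. Let $\mu$ be as in (B3). Given $X$, let $Y$ be either normal with mean $\mu(\eta_G(X))$ and variance one, or Bernoulli with that mean, in which case we assume $0<\mu<1$. Put $h=((\log N)/N)^{1/(2\beta+d+1)}$. There is $c>0$ such that
$$\liminf_{N\to\infty}\ \inf_{\text{estimators}}\ \sup_G\ \mathbb P_G(\text{loss}\ge c\cdot\text{rate})\ge\tfrac12$$
in each of the following cases, where $k=0,1$.

| Loss | Rate | Supremum over |
|---|---|---|
| $d_{\rm Lip}(\hat G,G)$ | $h^\beta$ | $\mathcal G^c$ |
| $\Vert\widehat{Rm}-Rm(G)\Vert_{C^0(B_1)}$ | $h^{\beta-2}$ | $\mathcal G^c$ |
| $\Vert\hat G-G\Vert_{C^k(B_1)}$ | $h^{\beta-k}$ | $\mathcal G^c$ |
| $\Vert\hat G-G\Vert_{C^k(B_1)}$ | $\bar h^{\beta-k}$ | flat metrics in $\mathcal G$ |

*Proof.* We test the Euclidean metric against a mixture of local perturbations, using the standard second moment method (cf. Ingster and Suslina, 2003). Constants may now depend on the bound for the density.

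For a small scale $\ell$, choose $n\asymp\ell^{-d/2}$ points $p_i\in B_{1/4}$ at mutual distances at least $\sqrt\ell$. Fix $\varphi\in C_c^\infty(B_1)$ with $0\le\varphi\le1$ and $\varphi=1$ on $B_{1/2}$. Put $\varphi_i(x)=\varphi((x-p_i)/\ell)$. For a small constant $\varepsilon>0$, both families below lie in $\mathcal G$.

*Curved alternatives.* Take $\ell=h$, $m=d-1$ and $G_i=(1+\varepsilon\ell^\beta\varphi_i)^2I$. Let $E_i$ be the event that a straight segment from $X_0$ to another point of $X$ meets $B(p_i,\ell)$. Since $G_i\succeq I$, comparison with straight segments gives
$$|\eta_{G_i}-\eta_I|\lesssim\varepsilon\ell^{\beta+1}1_{E_i}.\tag{6.1}$$
We also claim that
$$\mathbb P(E_i)\lesssim\ell^m,\qquad\mathbb P(E_i\cap E_j)\lesssim\ell^{m+1/2}\quad(i\ne j).\tag{6.2}$$

It suffices to bound Lebesgue measures. For fixed $x_0$, the endpoints of segments meeting $B(p_i,\ell)$ have measure $O(\tau_i(x_0))$, where $\tau_i(x)=\min\{1,(\ell/|x-p_i|)^{d-1}\}$. The first bound follows from $\int_{B_4}\tau_i\lesssim\ell^{d-1}$.

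If one segment meets both balls, its direction is within $O(\sqrt\ell)$ of that of $\pm(p_i-p_j)$. Given its displacement vector, $x_0$ lies in a cylinder of radius $\ell$. This case has measure $O(\ell^{3(d-1)/2})$. If two different segments meet the two balls, the measure is $O(\int\tau_i\tau_j)$. This obeys the same bound, because $\min(\tau_i,\tau_j)\lesssim\ell^{(d-1)/2}$. So (6.2) holds.

*Flat alternatives.* Take $\ell=\bar h$, $m=d$ and $G_i=\phi_i^*I$, where $\phi_i(x)=x+\varepsilon\ell^{\beta+1}\varphi_i(x)\mathbf e_1$. Then $dist_{G_i}(x,y)=|\phi_i(x)-\phi_i(y)|$. Both (6.1) and (6.2) hold, with $E_i$ now the event that some point of $X$ lies in $B(p_i,\ell)$.

*Indistinguishability.* For both families, $N\ell^{2\beta+2+m}=\log N$. Let $\lambda_i$ be the likelihood ratio of one observation under $G_i$ against $I$, and let $s_i=\mu(\eta_{G_i})-\mu(\eta_I)$.

In the normal model, $\mathbb E_I(\lambda_i\lambda_j|X)=e^{s_is_j}$. In the Bernoulli model, it equals $1+s_is_j/\{\mu(\eta_I)(1-\mu(\eta_I))\}$. In either case,
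$$\mathbb E_I(\lambda_i\lambda_j)\le1+C\varepsilon^2\ell^{2\beta+2}\,\mathbb P(E_i\cap E_j).$$
Consider the uniform mixture of the $N$-sample laws under $G_1,\dots,G_n$. Its likelihood ratio has second moment at most
$$n^{-1}N^{C\varepsilon^2}+\exp(C\sqrt\ell\,\log N).$$
For small $\varepsilon$ this tends to one. So the total variation distance between the mixture and the law under $I$ tends to zero.

It now suffices to show that no estimate has loss below $c\cdot$rate for both $I$ and some $G_i$. Indeed, the event that the loss for $I$ is below this threshold then defines a test. Its two error probabilities sum to at least $1-o(1)$.

*Separation of components and curvature.* In both families, $\|G_i-I\|_{C^k}\gtrsim\varepsilon\ell^{\beta-k}$. In the curved family,
$$|Rm(G_i)_{1221}(p_i+\ell z)|=\varepsilon\ell^{\beta-2}|(\partial_1^2+\partial_2^2)\varphi(z)|+O(\ell^{2\beta-2}),$$
and $(\partial_1^2+\partial_2^2)\varphi$ is not identically zero. The triangle inequality proves the last three rows.

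*Separation up to isometry.* Let $G_i$ be a curved alternative. Suppose $d_{\rm Lip}(\hat G,I)$ and $d_{\rm Lip}(\hat G,G_i)$ are both below $t\le1$. Composing one embedding with the inverse of the other gives an embedding $\Theta:(B_{1/2},G_i)\to\mathbb R^d$. It changes lengths by a factor between $e^{-t}$ and $e^t$.

Consider the square with vertices $p_i\pm2\ell\mathbf e_1$ and $p_i\pm2\ell\mathbf e_2$. Its sides avoid $B(p_i,\ell)$. So the images of adjacent vertices are at distance at most $2\sqrt2\,\ell e^t$.

A path between opposite vertices that meets $B(p_i,\ell/4)$ has Euclidean length at least $\ell/2$ inside $B(p_i,\ell/2)$. A path that avoids $B(p_i,\ell/4)$ has length at least $2\ell\sqrt{4+1/16}$. For small $\ell$, opposite vertices are therefore at $G_i$-distance at least $4\ell(1+\varepsilon\ell^\beta/8)$.

The straight segment between their images has length $O(\ell)$. Its lift under $\Theta$ has length $O(\ell)$, and so stays in a compact subset of $B_{1/2}$. Thus the whole segment lifts, and by injectivity the lift joins the two vertices. Hence the images of opposite vertices are at distance at least $4\ell e^{-t}(1+\varepsilon\ell^\beta/8)$.

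For any Euclidean quadrilateral, the sum of the squared diagonals is at most the sum of the squared sides. Therefore
$$32\ell^2e^{-2t}(1+\varepsilon\ell^\beta/8)^2\le32\ell^2e^{2t}.$$
This forces $t\gtrsim\varepsilon h^\beta$ and proves the first row. □
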